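\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\hist}{hist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fin}{\mathrm{fin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Sharp Subsample-vs-Full Bounds for Nonlinear Scores under Finite and Infinite Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well an arbitrary bounded-difference score of $N$ exchangeable items can be predicted from $n$ of them. Let each item take one of $q\le n$ values, let $m=N-n$ and $u=m/N$, and let the score change by at most one when an item changes. For sums, the minimax mean squared error has order $v=mN/n$, whether or not the sequence is infinitely extendible. For general scores the two assumptions separate. Under finite exchangeability the minimax error has order $\min\{m^2,qv\}$. Under infinite exchangeability it has order $v(1+\min\{qu,q^{3/2}u^2\})$, which can be smaller by a factor of order $N^{4/7}$. In particular, under a de Finetti model all scores are as predictable as a sum exactly when $u=O(q^{-3/4})$. We also determine, up to absolute constants, every $L^p$ risk with $p\ge2$ and the best subgaussian proxy, for which the threshold is $u=O((\log q)/q)$. The results describe when the cost-saving guarantee for benchmark accuracy extends to nonlinear benchmark scores.
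\end{abstract}

\medskip
\noindent\textbf{Keywords:} exchangeability, infinite extendibility, bounded differences, minimax prediction, subsampling, random coding

\medskip
\noindent\textbf{AMS 2020 Subject Classifications:} Primary 60G09, 62C20; Secondary 60E15, 62D05.

\tableofcontents

\section{Introduction}

Evaluating a model on part of a benchmark is useful only if the full score can be inferred from that part. For average accuracy, Lin, Frei and de la Pe\~na \cite{LFP} justify this by a cancellation argument. They prove a concentration inequality for every bounded-difference function of an infinitely exchangeable sequence, with an extra term for the latent mixture. They then observe that this term vanishes for the difference between a subsample mean and the full mean. For responses in $[0,1]$, the full total is therefore predicted with subgaussian proxy $v/4$, where $v=N(N-n)/n$, whatever the mixture.

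Their first result covers all bounded-difference scores, while the second covers linear ones. Many scores are not linear. The accuracy of the best of several models is one example, and the accuracy of the best voting rule in a given class is another. Does every bounded-difference score admit a mixture-free subsample-vs-full guarantee? If so, does infinite extendibility play any role in it? For means it is known to affect only a factor $1+o(1)$ \cite{Barber,LeeKim}.

In this paper we answer both questions. Suppose that items take $q\le n$ values and that the score has bounded-difference constants $c_i=1$. Write $m=N-n$ and $u=m/N$. We show that for every $p\ge2$ the minimax $L^p$ prediction error of the hardest score is
\begin{align}
R_p^{\infty}&\asymp m\wedge\sqrt{v\bigl(p+qu\min\{1,u\sqrt q\}^{2/p}\bigr)}
&&\text{under infinite exchangeability},\label{eq:main-inf}\\
R_p^{\fin}&\asymp m\wedge\sqrt{v\,(p+q)}
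&&\text{under finite exchangeability}.\label{eq:main-fin}
\end{align}
The implied constants are absolute. Formula \eqref{eq:main-inf} combines Theorems~\ref{thm:upper} and~\ref{thm:lower}, and \eqref{eq:main-fin} is Theorem~\ref{thm:finite}.

Thus infinite extendibility changes the rate. When $q\asymp m\asymp N^{4/7}$, it permits a root mean squared error of order $\sqrt m$, as if the law of the items were known. Finite exchangeability permits only order $m$, which is achieved by filling in the missing items arbitrarily.

The natural predictor, which imputes the missing items from the empirical distribution, attains \eqref{eq:main-fin} but not \eqref{eq:main-inf}. Under infinite exchangeability it matches the rate for sums only when $u=O(1/q)$, whereas the best predictor does so up to $u\asymp q^{-3/4}$. The exponent $3/4$ comes from a rare event. Under a hard mixture, the unobserved items identify the directing measure abruptly with probability about $u\sqrt q$. When they do, the score moves by about $\sqrt{quv}$.

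\section{Related Work}

Subsample-vs-full bounds for means go back to Hoeffding \cite{Hoeffding} and Serfling \cite{Serfling}. For signed weights, Barber \cite{Barber} showed that finite exchangeability inflates the i.i.d.\ proxy by at most $1+O((\log N)/N)$, and Lee and Kim \cite{LeeKim} improved this to $1+O(1/N)$. The zero-sum bound of \cite{LFP} is the infinitely extendible limit of these results. Bounded-difference inequalities are also available for permutations and for sampling without replacement \cite{Maurey,EP,SS}. They compare a statistic with its own expectation. In our problem that expectation is unknown, and its dependence on the population is the main difficulty.

A second line of work extrapolates quantities that are invariant under relabelling the alphabet, such as the number of distinct species \cite{GT,OSW} or the profile of a finite population \cite{JPW}. We instead take the worst case over scores. This formulation follows the theory of smooth functionals begun by Ibragimov, Nemirovski and Khasminskii \cite{INK}; see also Koltchinskii and Li \cite{KoLi}. There, the hardest Lipschitz functional of a $d$-dimensional parameter has error of order $\sqrt{d/n}$. That theory leads one to expect our rates when $m\ge n$, and \eqref{eq:main-fin} is a finite-population counterpart of it. Its target is a function of the parameter. Ours is a function of a partly observed sample, and the two problems differ when $m\ll n$. We know of no earlier result giving \eqref{eq:main-inf} or the separation between \eqref{eq:main-inf} and \eqref{eq:main-fin}.

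The scale $u\asymp q^{-1/2}$ is familiar from sample amplification. Axelrod et al.\ \cite{AGSV,AGHSV} showed that $n$ samples on $q$ letters can be turned into $n+\Theta(n/\sqrt q)$ samples whose law is close to that of genuine ones. This matches a distribution and does not predict the realized score. Our upper bound uses a one-step amplification inside a change-of-measure argument. The closest precedent for that step is due to Dytso et al.\ \cite{Dytso}, who control the $d^{-1/2}$ transition window of the minimum mean squared error in a $d$-dimensional Gaussian channel. Our lower bounds use the random-coding argument of channel resolvability \cite{HV}.

\section{Setup}

\paragraph{Exchangeability.}
Fix $n,m\ge1$ and $q\ge2$, and put $N=n+m$. Let $X=(X_1,\dots,X_N)$ take values in $[q]^N$, and write $X_{1:t}=(X_1,\dots,X_t)$. Let $\mathcal P_\fin$ be the set of exchangeable laws of $X$. Let $\mathcal P_\infty$ be the subset of laws that extend to an infinite exchangeable sequence. By de Finetti's theorem, under such a law the $X_i$ are i.i.d.\ given a random probability vector $\Theta$. Both sets are convex and compact.

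\paragraph{Scores and predictors.}
A \emph{score} is a function $f:[q]^N\to\R$ that changes by at most $1$ when one coordinate changes. A \emph{predictor} is a function $g:[q]^n\to\R$. It may depend on $f$, but not on the law of $X$.

\begin{definition}[Subsample-vs-full risk]
For $\star\in\{\infty,\fin\}$ and $p\ge2$, let
\[
R_p^\star=\sup_{f}\ \inf_{g}\ \sup_{P\in\mathcal P_\star}\ \|f(X)-g(X_{1:n})\|_{L^p(P)}.
\]
\end{definition}

Filling in the missing items arbitrarily gives $R_p^\infty\le R_p^\fin\le m$. Both risks are nondecreasing in $q$, because a score extends to a larger alphabet by treating each new letter as the letter $1$. Throughout, we write
\[
u=\frac mN,\qquad v=\frac{mN}{n}=m+\frac{m^2}{n},\qquad
M=m\sqrt{\frac qn}=\sqrt{quv},\qquad \beta=\min\{1,u\sqrt q\}.
\]
We will use the elementary bound
\begin{equation}\label{eq:beta}
p\,\beta^{-2/p}\ge p+2\log(1/\beta)\ge2\log(e/\beta),\qquad p\ge2.
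\end{equation}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\paragraph{Bounded differences.}
A variable $W$ is $s^2$-subgaussian if $\E e^{\lambda W}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. Then $\E W^2\le s^2$, $\Pbb\{W\ge t\}\le e^{-t^2/(2s^2)}$ and $\|W\|_p\le Cs\sqrt p$. McDiarmid's inequality \cite{McDiarmid} states that a centered function of independent variables with bounded-difference constants $c_i$ is $\frac14\sum_ic_i^2$-subgaussian.

\paragraph{Imputation.}
For a score $f$, a word $x\in[q]^n$ and a probability vector $\theta$, define $F(x,\theta)=\E f(x,Y)$, where $Y\sim\theta^{\otimes m}$. Coupling each coordinate optimally gives
\begin{equation}\label{eq:lip}
|F(x,\theta)-F(x,\theta')|\le m\TV(\theta,\theta').
\end{equation}
Let $\hat\theta_t$ be the empirical distribution of $X_{1:t}$. The \emph{plug-in predictor} is $\hat f=F(X_{1:n},\hat\theta_n)$.

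\section{Mixture-free prediction under de Finetti exchangeability}

\subsection{The plug-in predictor}

Conditioning on $\Theta$, as in \cite{LFP}, gives a first bound with explicit constants.

\begin{proposition}[Plug-in bound]\label{prop:plugin}
For every score, every law in $\mathcal P_\infty$ and every $t>0$,
\[
\Pbb\{|f(X)-\hat f|\ge M/2+t\}\le2\exp(-2t^2/v).
\]
\end{proposition}

\begin{proof}
Put
\begin{equation}\label{eq:WT}
W=f(X)-F(X_{1:n},\Theta),\qquad T=m\TV(\Theta,\hat\theta_n).
\end{equation}
Given $\Theta$ and $X_{1:n}$, the variable $W$ is $m/4$-subgaussian. Given $\Theta$, the variable $T$ has bounded differences $m/n$ in $X_{1:n}$, and its mean is at most $\frac m2\sum_x\sqrt{\Theta(x)/n}\le M/2$. Hence $\pm W+T-\E[T\mid\Theta]$ is subgaussian with proxy $m/4+m^2/(4n)=v/4$. By \eqref{eq:lip}, $\pm(f-\hat f)\le\pm W+T$, and the claim follows.
\end{proof}

\begin{example}[The plug-in bias has order $M$]\label{ex:plugin}
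Let $q\le n$ and $m\le n$, and let the items be i.i.d.\ uniform. Take
\[
f=\sum_{x}\bigl(N\hat\theta_N(x)-b\bigr)_+,\qquad b=\lceil(N-1)/q\rceil .
\]
This is a score. The function $h(k,s)=\E(k+\mathrm{Bin}(m,s)-b)_+$ is convex in $s$, with derivative $m\Pbb\{k+\mathrm{Bin}(m-1,s)\ge b\}$. Let $B$ and $S$ count the letter $1$ in $X_{1:n}$ and $X_{1:N-1}$. Since $\E[B/n\mid S]=S/(N-1)$,
\[
\E[\hat f-f]=q\,\E\bigl[h(B,\tfrac Bn)-h(B,\tfrac1q)\bigr]
\ge qm\,\E\bigl[(\tfrac Bn-\tfrac1q)\mathbf 1\{S\ge b\}\bigr]
=\frac{qm\,\E|S-\E S|}{2(N-1)}.
\]
Here $V=\Var S\ge(N-1)/(2q)\ge1/2$, so $\E(S-\E S)^4\le3V^2+V\le5V^2$. H\"older's inequality gives $\E|S-\E S|\ge\sqrt{V/5}$. Therefore $\E[\hat f-f]\ge M/9$.
\end{example}

\subsection{How fast the predictive distribution can move}

To improve on the plug-in predictor, we first treat the mixture as known. Define
\[
a_t=\E[\Theta\mid X_{1:t}],\qquad r_t=\E\KL(\Theta\,\|\,a_t).
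\]
Thus $a_t$ is the conditional law of $X_{t+1}$ given $X_{1:t}$, and it is a symmetric function of $X_{1:t}$. For any probability vector $b$ determined by $X_{1:t}$, expanding the logarithm gives
\begin{equation}\label{eq:pyth}
\E\KL(\Theta\,\|\,b)=r_t+\E\KL(a_t\,\|\,b).
\end{equation}
The next proof compares a fresh item with a duplicate of an old one, which carries no information.

\begin{proposition}[One-step bound]\label{prop:step}
For every law of $\Theta$ and every $t\ge1$, we have $r_t-r_{t+1}\le Cq^{3/2}/t^2$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:KL2}
\|\KL(\Theta\,\|\,a_t)\|_2\le Cq/t.
\end{equation}
For $z\ge0$ we have $z\log z-z+1\le C(1+\log_+z)(\sqrt z-1)^2$, because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Hence
\begin{equation}\label{eq:KLH}
\KL(\Theta\,\|\,a_t)\le C\sum_x\Bigl(1+\log_+\frac{\Theta(x)}{a_t(x)}\Bigr)\Bigl(\sqrt{\Theta(x)}-\sqrt{a_t(x)}\Bigr)^2.
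\end{equation}
We read $0/0$ as $0$; note that $\Theta(x)=0$ almost surely on $\{a_t(x)=0\}$. Since $\E[\Theta(x)/a_t(x)]\le1$, the first factor in each term has an exponential tail, and its $L^4$ norm is at most $C$.

For the second factor, put $D_x=(\Theta(x)^{1/2}-\hat\theta_t(x)^{1/2})^2$. Relative entropy dominates squared Hellinger distance, so the binomial Chernoff bound gives $\Pbb\{D_x\ge s\}\le2e^{-ts}$. Thus $\|D_x\|_4\le C/t$. The map $z\mapsto(\sqrt z-y)^2$ is convex for $y\ge0$, so
\[
\bigl(a_t(x)^{1/2}-\hat\theta_t(x)^{1/2}\bigr)^2\le\E[D_x\mid X_{1:t}].
\]
The second factor is therefore at most $2D_x+2\E[D_x\mid X_{1:t}]$, and its $L^4$ norm is at most $C/t$. Applying the inequalities of H\"older and Minkowski to \eqref{eq:KLH} proves \eqref{eq:KL2}.

Now define
\[
L=\binom{t+1}{2}^{-1}\sum_{1\le i<j\le t+1}\frac{\mathbf 1\{X_i=X_j\}}{\Theta(X_i)},
\qquad G=\KL(\Theta\,\|\,a_{t+1}).
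\]
Each summand of $L$ has mean $1$ given $\Theta$ and either one of its two items. The summands are therefore uncorrelated. Each has second moment at most $q$, so $\|L-1\|_2\le\sqrt{2q}/t$. Weighting by the $(i,j)$ summand has the effect of replacing $X_j$ by a copy of $X_i$. By the symmetry of $a_{t+1}$ and by \eqref{eq:pyth},
\[
\E[LG]=\E\KL\bigl(\Theta\,\|\,a_{t+1}(X_1,\dots,X_t,X_1)\bigr)\ge r_t .
\]
Consequently $r_t-r_{t+1}\le\E[(L-1)G]\le\|L-1\|_2\|G\|_2\le Cq^{3/2}/t^2$.
\end{proof}

\subsection{The optimal upper bound}

\begin{theorem}[Mixture-free prediction of any score]\label{thm:upper}
For all $n,m\ge1$, $q\ge2$ and $p\ge2$,
\[
R_p^\infty\le m\wedge C\bigl(\sqrt{pv}+M\beta^{1/p}\bigr).
\]
\end{theorem}

\begin{proof}
Fix a score $f$ and a law of $\Theta$, and put $Z=f(X)-F(X_{1:n},a_n)$. We claim that
\begin{equation}\label{eq:bayes}
\|Z\|_p\le C\bigl(\sqrt{pv}+M\beta^{1/p}\bigr)\qquad\text{for all }p\ge2.
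\end{equation}

\emph{Errors above $M$.}
Take $W$ and $T$ from \eqref{eq:WT}, and let $T'=(T-M/2)_+$. By convexity, $m\TV(a_n,\hat\theta_n)\le\E[T\mid X_{1:n}]$. Then \eqref{eq:lip} gives
\[
|Z|\le|W|+T+\E[T\mid X_{1:n}]\le M+|W|+T'+\E[T'\mid X_{1:n}].
\]
The subgaussian bounds in the proof of Proposition~\ref{prop:plugin} now give
\begin{equation}\label{eq:above}
\|(|Z|-M)_+\|_p\le C\sqrt{pv}.
\end{equation}
This proves \eqref{eq:bayes} when $\beta\ge1/2$. Assume from now on that $\beta<1/2$. Then $m<n$ and $m\sqrt q/n\le2\beta$.

\emph{Errors below $M$.}
Let $\nu$ be the conditional law of $X_{n+1:N}$ given $X_{1:n}$, and let $\nu_0=a_n^{\otimes m}$ be the product of its marginals. The chain rule, \eqref{eq:pyth} and Proposition~\ref{prop:step} give
\begin{equation}\label{eq:D}
\E\KL(\nu\,\|\,\nu_0)=\sum_{t=n}^{N-1}\E\KL(a_t\,\|\,a_n)=\sum_{t=n}^{N-1}(r_n-r_t)
\le\frac{Cm^2q^{3/2}}{n^2}\le\frac{C\beta M^2}{m}.
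\end{equation}
Condition on $X_{1:n}$. Let $\rho=d\nu/d\nu_0$ and $\phi(\rho)=\rho\log\rho-\rho+1\ge0$. For $\xi\ge0$, Young's inequality gives
\[
\rho\,\xi\le\phi(\rho)+e^\xi-1\le\phi(\rho)+\xi e^\xi .
\]
Take $\xi=Z^2/m$, multiply by $m(|Z|\wedge M)^{p-2}$, and integrate against $\nu_0$. This yields
\[
\E_\nu(|Z|\wedge M)^p\le mM^{p-2}\KL(\nu\,\|\,\nu_0)+\E_{\nu_0}\bigl[|Z|^pe^{Z^2/m}\bigr].
\]
Under $\nu_0$ the variable $Z$ is centered, so $\nu_0\{Z^2/m\ge s\}\le2e^{-2s}$ by McDiarmid's inequality. It follows that $\E_{\nu_0}e^{3Z^2/(2m)}\le7$. Also $|Z|^p\le(pm)^{p/2}e^{Z^2/(2m)}$. Averaging over $X_{1:n}$ and using \eqref{eq:D},
\[
\E(|Z|\wedge M)^p\le C\beta M^p+7(pm)^{p/2}.
\]
Together with \eqref{eq:above}, this proves \eqref{eq:bayes}.

\emph{Removing the dependence on the mixture.}
Let $\Psi:\R\to\R$ be convex, and restrict predictors to take values in $[\min f,\max f]$. They form a compact convex set that contains $F(\cdot,a_n)$ for every mixture. The quantity $\E_P\Psi(f-g)$ is continuous, convex in $g$ and linear in $P$. The minimax theorem for convex--concave functions on compact convex sets \cite{Sion} gives
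\begin{equation}\label{eq:minimax}
\min_g\max_{P\in\mathcal P_\infty}\E_P\Psi(f-g)=\max_{P\in\mathcal P_\infty}\min_g\E_P\Psi(f-g).
\end{equation}
Take $\Psi(z)=|z|^p$ and bound the right side by \eqref{eq:bayes}.
\end{proof}

\section{When nonlinear scores are harder than sums}

\subsection{Two lower-bound tools}

The term $\sqrt{pv}$ is already needed for a sum. We include the standard argument.

\begin{proposition}[The linear lower bound]\label{prop:linear}
For all $n,m\ge1$, $q\ge2$ and $p\ge2$, we have $R_p^\infty\ge c\,(m\wedge\sqrt{pv})$.
\end{proposition}

\begin{proof}
Use two letters, and let $f$ count one of them.

If $m\le n$, then $v\le2m$. Take fair coins. By symmetry and convexity, every predictor has $L^p$ error at least $\|\mathrm{Bin}(m,\frac12)-m/2\|_p$. Split the $m$ coins into $j=m\wedge\lfloor p\rfloor$ blocks of size at least $m/(2j)$. Each block sum exceeds its mean by $c\sqrt{m/j}$ with probability at least $c$. The total therefore exceeds its mean by $c\sqrt{mj}$ with probability at least $c^p$.

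If $m>n$, then $v\le2m^2/n$. Take success probabilities $(1\pm\delta)/2$, where $\delta=\frac12\sqrt{1\wedge(p/n)}$. The two values of $\E[f\mid X_{1:n}]$ differ by $m\delta$. The two laws $P_\pm$ of $X_{1:n}$ satisfy
\[
\sum\min(P_+,P_-)\ge\tfrac12\Bigl(\sum\sqrt{P_+P_-}\Bigr)^2=\tfrac12(1-\delta^2)^n\ge\tfrac12e^{-p/2}.
\]
Under one of them, $|g-\E[f\mid X_{1:n}]|\ge m\delta/2$ with probability at least $\frac14e^{-p/2}$. Conditional Jensen's inequality completes the proof.
\end{proof}

The remaining lower bounds use scores that detect a code from the full sample when the subsample cannot detect it.

\begin{proposition}[Random-code scores]\label{prop:code}
Let $(P_w)$ be a finite family of laws on $[q]^N$, let $\mu$ be a distribution of the index $w$, and put $Q=\sum_w\mu(w)P_w$. Let $(f_w)$ be symmetric scores. Suppose that for an integer $K\ge1$ and numbers $s,\gamma>0$ the following hold.
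\begin{enumerate}
\item[(i)] If $w\sim\mu$ and $X\sim P_w$, then
$\Pbb\{P_w(X_{1:n})\le KQ(X_{1:n}),\ f_w(X)\ge2s\}\ge\gamma$.
\item[(ii)] If $w\sim\mu$ and $X\sim Q$ are independent, then $K\,\Pbb\{f_w(X)>0\}\le\gamma/12$.
\end{enumerate}
Then there is a symmetric score $f$ such that $\max_wP_w\{|f-g|\ge s\}\ge\gamma/16$ for every predictor $g$.
\end{proposition}

\begin{proof}
Draw $w_1,\dots,w_K$ independently from $\mu$, and put
\[
f=\max\{0,f_{w_1},\dots,f_{w_K}\},\qquad P=\frac1K\sum_kP_{w_k},\qquad
A=\{P(X_{1:n})\le3Q(X_{1:n})\}.
\]
Then $f$ is a symmetric score. Let $X\sim P_{w_1}$. Given $w_1$ and $X$, the sum $K^{-1}\sum_{k\ge2}P_{w_k}(X_{1:n})/Q(X_{1:n})$ has mean at most $1$, so it is at most $2$ with probability at least $1/2$. By (i) and the symmetry of the codewords, $P(A\cap\{f\ge2s\})$ has average at least $\gamma/2$ over codes. By (ii), $Q\{f>0\}$ has average at most $\gamma/12$. We may therefore fix a code with
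\[
P(A\cap\{f\ge2s\})-3Q\{f>0\}\ge\gamma/4.
\]
For a predictor $g$, let $E=\{|f-g|\ge s\}$. Since $A$ and $g$ depend only on $X_{1:n}$,
\[
P(A\cap\{f\ge2s\})\le P(E)+3Q\{g>s\}\le P(E)+3Q(E)+3Q\{f>0\}.
\]
Thus $P(E)+3Q(E)\ge\gamma/4$. Both $P$ and $Q$ are mixtures of the $P_w$, so the claim follows.
\end{proof}

\subsection{The matching lower bound}

\begin{theorem}[Sharpness under infinite exchangeability]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $2\le q\le n$. If $qu\ge C_0\log(e/\beta)$, then there is a symmetric score $f$ such that every predictor $g$ satisfies
\begin{equation}\label{eq:rare}
\Pbb\{|f-g|\ge cM\}\ge c\beta
\end{equation}
under some i.i.d.\ law. Moreover, for all $m\ge1$ and $p\ge2$,
\[
R_p^\infty\ge c\,\Bigl(m\wedge\bigl(\sqrt{pv}+M\beta^{1/p}\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
We first deduce the second claim from the first. Note that $M\le m$. If $M^2\beta^{2/p}\le C_0pv$, then Proposition~\ref{prop:linear} suffices. Otherwise \eqref{eq:beta} gives $qu\ge C_0\log(e/\beta)$, and \eqref{eq:rare} gives $R_p^\infty\ge cM\beta^{1/p}$, which is then the dominant term.

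We now prove \eqref{eq:rare}. The constant $C_0$ is chosen last. Since $q\ge C_0$, we may assume that $q$ is large.

\emph{The family.}
Let $d=\lfloor q/2\rfloor$, and work on $2d$ letters labelled $(j,\sigma)\in[d]\times\{\pm1\}$. For $0<\varepsilon\le1/4$ and $w\in[-1,1]^d$, put
\[
\theta_w(j,\sigma)=\frac{1+\varepsilon\sigma w_j}{2d}.
\]
Let $\mu$ be uniform on $\{\pm1\}^d$, let $P_w=\theta_w^{\otimes N}$, and let $Q$ be their mixture. Define
\[
\ell_t=\log\frac{P_w(X_{1:t})}{Q(X_{1:t})}.
\]
Unless stated otherwise, $w\sim\mu$ and $X\sim P_w$, and $a_t$ and $r_t$ refer to $\Theta=\theta_w$.

Changing one item changes each $P_w$, and hence $Q$, by a factor of at most $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. So $\ell_t$ has bounded differences $6\varepsilon$. By sign symmetry, its conditional law given $w$ does not depend on $w$. Also
\[
\E[\ell_{t+1}-\ell_t\mid w,X_{1:t}]=\KL(\theta_w\,\|\,a_t)\in[0,6\varepsilon^2],
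\]
since $\KL\le\chi^2$ and all the probabilities involved lie in $[\frac{1-\varepsilon}{2d},\frac{1+\varepsilon}{2d}]$. Taking $b$ uniform in \eqref{eq:pyth} gives $r_t\le\varepsilon^2$. Hence
\begin{equation}\label{eq:ell}
\E\ell_t=\sum_{k=0}^{t-1}r_k\le t\varepsilon^2,\qquad\Var\ell_t\le9t\varepsilon^2.
\end{equation}

\emph{Case 1: $N\le256n$.}
Take $\varepsilon^2=d/(8N)$, and put $\kappa=m\varepsilon^2\ge qu/24$. We may assume that $\kappa\ge1$.

We need a lower bound on $r_t$ for $t\le N$. Let $\bar w=\E[w\mid X_{1:t}]$, so that $a_t=\theta_{\bar w}$. Writing $I$ for mutual information, Pinsker's inequality and the independence of the $w_j$ give
\[
\tfrac12\E\|\bar w\|_2^2\le\sum_jI(w_j;X_{1:t})\le I(w;X_{1:t})=\E\ell_t\le d/8 .
\]
Since $|w_j-\bar w_j|=1-w_j\bar w_j$, it follows that
\[
\E\TV(\theta_w,a_t)=\frac{\varepsilon}{2d}\bigl(d-\E\|\bar w\|_2^2\bigr)\ge\frac{3\varepsilon}{8}.
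\]
A second use of Pinsker's inequality gives $r_t\ge\varepsilon^2/4$.

The increment $J=\ell_N-\ell_n$ therefore has $\E J\ge\kappa/4$. Given $w$ and $X_{1:n}$, its mean lies in $[0,6\kappa]$ and its variance is at most $9\kappa$. So $\E J^2\le45\kappa^2$. From $\E J\le\kappa/8+(\E J^2\,\Pbb\{J\ge\kappa/8\})^{1/2}$ we obtain
\[
\Pbb\{J\ge\kappa/8\}\ge2c_1,\qquad c_1=1/5760 .
\]
By \eqref{eq:ell} and Chebyshev's inequality, $\ell_n$ lies within $\sqrt{q/c_1}$ of its mean with probability at least $1-c_1$. That mean is at least $n\varepsilon^2/4\ge d/8192$, so this interval lies in $(0,\infty)$ when $q$ is large. It can be covered by at most $1+C\sqrt q/\kappa\le C/\beta$ intervals of length $\kappa/32$. Hence there is $z>0$ with
\begin{equation}\label{eq:window}
\Pbb\{z-\kappa/32\le\ell_n\le z,\ J\ge\kappa/8\}\ge\gamma:=c\beta .
\end{equation}

Apply Proposition~\ref{prop:code} with
\[
K=\lceil e^z\rceil,\qquad f_w=\frac{\ell_N-z-\kappa/32}{6\varepsilon},\qquad s=\frac{m\varepsilon}{192}.
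\]
Each $f_w$ is a symmetric score. On the event in \eqref{eq:window} we have $e^{\ell_n}\le K$ and $f_w\ge\kappa/(96\varepsilon)=2s$, which gives (i). For each $w$ we have $\E_Qe^{\ell_N}=1$, so Markov's inequality gives $KQ\{f_w>0\}\le2e^{-\kappa/32}$. Since $\kappa\ge(C_0/24)\log(e/\beta)$, this is at most $\gamma/12$ for large $C_0$, which gives (ii). Finally, $s\ge cM$ because $N\le256n$.

\emph{Case 2: $N>256n$.}
Take $\varepsilon^2=d/(256n)$, so that $N\varepsilon^2\ge d$. Write $X_i=(j_i,\sigma_i)$, and put
\[
S_w=\sum_{i=1}^N\sigma_iw_{j_i},\qquad f_w=\tfrac12\bigl(S_w-N\varepsilon/2\bigr),\qquad
K=\lceil e^{d/64}\rceil,\qquad s=N\varepsilon/16 .
\]
Under $P_{w'}$, the sum $S_w$ has mean $N\varepsilon\langle w,w'\rangle/d$. By Hoeffding's inequality, each one-sided deviation of size $N\varepsilon/4$ has probability at most $e^{-d/32}$. So $P_w\{f_w\ge2s\}\ge1-e^{-d/32}$. By \eqref{eq:ell}, $\Pbb\{\ell_n>d/64\}\le C/d$. Thus (i) holds with $\gamma=1/2$ for large $d$.

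For independent $w,w'\sim\mu$ we have $\Pbb\{\langle w,w'\rangle>d/4\}\le e^{-d/32}$. The left side of (ii) is therefore at most $2Ke^{-d/32}$, which is at most $1/24$ for large $d$. Since $s\ge cM$, Proposition~\ref{prop:code} completes the proof.
\end{proof}

\subsection{Connection to the subgaussian guarantee for means}

The guarantee of \cite{LFP} is stated through a variance proxy. Let $\sigma_*^2$ be the infimum of those $\sigma^2$ for which every score $f$ has a predictor $g$ with
\[
P\{|f-g|\ge t\}\le2\exp\bigl(-t^2/(2\sigma^2)\bigr)\qquad\text{for all }t>0\text{ and }P\in\mathcal P_\infty .
\]

\begin{corollary}[Optimal mixture-free proxy]\label{cor:proxy}
If $2\le q\le n$, then
\[
\sigma_*^2\asymp v\Bigl(1+\frac{qu}{\log(e/\beta)}\Bigr).
\]
\end{corollary}

\begin{proof}
Let $s^2$ denote the right side. By \eqref{eq:bayes} and \eqref{eq:beta}, $\|Z\|_p\le Cs\sqrt p$ for all $p\ge2$. Expanding the exponential gives $\E\exp(Z^2/(Cs^2))\le2$. Apply \eqref{eq:minimax} with $\Psi(z)=\exp(z^2/(Cs^2))$, and then Markov's inequality. This proves $\sigma_*^2\le Cs^2$. Conversely, $R_p^\infty\le C\sigma_*\sqrt p$ for every $p\ge2$. Theorem~\ref{thm:lower} with $p=2$ gives $\sigma_*^2\ge cv$, and with $p=2\log(e/\beta)$ it gives $\sigma_*^2\ge cM^2/\log(e/\beta)$.
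\end{proof}

The following table records, for $q\le n$ and under infinite exchangeability, exactly when every score is predicted within a constant factor of the rate for sums. The last row follows from Proposition~\ref{prop:plugin} and Example~\ref{ex:plugin}, together with Theorem~\ref{thm:lower} when $m>n$.

\begin{center}
\begin{tabular}{lll}
\toprule
Predictor & Criterion & Unobserved fraction $u$\\
\midrule
optimal & mean squared error & $O(q^{-3/4})$\\
optimal & $L^p$ error, fixed $p\ge2$ & $O(q^{-(p+1)/(p+2)})$\\
optimal & subgaussian proxy & $O((\log q)/q)$\\
plug-in & mean squared error & $O(1/q)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Large alphabets]
If $q\ge n\ge2$ and $m\ge\sqrt n$, then Theorem~\ref{thm:lower} applied to $n$ of the letters gives $R_p^\infty\asymp m$. In this range, exchangeability improves on the deterministic bound by at most a constant factor.
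\end{remark}

\section{Prediction without infinite extendibility}

Finite exchangeability covers the case in which the $N$ responses are fixed and only their order is random. Here the plug-in predictor is optimal, and the cost of nonlinearity persists when $u$ is small.

\begin{theorem}[Finite exchangeability]\label{thm:finite}
For all $n,m\ge1$, $q\ge2$ and $p\ge2$,
\[
R_p^\fin\asymp m\wedge\sqrt{(p+q)v}.
\]
The upper bound is attained by $\hat f$, and the lower bound holds for symmetric scores.
\end{theorem}

\begin{proof}
Let $k=m\wedge n$, so that $m^2/k\le v\le2m^2/k$. Write $\hist(y)$ for the vector of letter counts of a word $y$.

\emph{Upper bound.}
Clearly $|f-\hat f|\le m$. Let $H=\hist(X_{n+1:N})$, and let $\bar f(x,h)$ be the average of $f(x,y)$ over the words $y$ with histogram $h$. Given $X_{1:n}$ and $H$, the unobserved block is uniform on such words. Reveal it one item at a time. The completions of two possible next values can be coupled by a transposition, so each martingale increment has range at most $2$. Hence $f-\bar f(X_{1:n},H)$ is $m$-subgaussian; this is Maurey's argument \cite{Maurey}.

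Two histograms $h$ and $h'$ are realized by words that differ in $\frac12\|h-h'\|_1$ places. Permuting both words in the same way gives $|\bar f(x,h)-\bar f(x,h')|\le\frac12\|h-h'\|_1$. Now $\hat f$ is the average of $\bar f(X_{1:n},H')$ over $H'\sim\mathrm{Multinomial}(m,\hat\theta_n)$, and $\E\|H'-m\hat\theta_n\|_1\le\sqrt{qm}$. Since $H-m\hat\theta_n=N(\hat\theta_N-\hat\theta_n)$,
\[
|\bar f(X_{1:n},H)-\hat f|\le\tfrac12\sqrt{qm}+\max_{A\subseteq[q]}N\bigl(\hat\theta_N(A)-\hat\theta_n(A)\bigr).
\]
Given $\hat\theta_N$, each term in the maximum is $\pm N/n$ times a centered count in a sample of size $k$ drawn without replacement. Such a count is $k/4$-subgaussian \cite[Section~6]{Hoeffding}, so each term has proxy $N^2k/(4n^2)\le v/2$. The maximum exceeds $t$ with probability at most $2^qe^{-t^2/v}$, and its $L^p$ norm is at most $C\sqrt{(p+q)v}$. This proves the upper bound.

\emph{Lower bound.}
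By Proposition~\ref{prop:linear}, it suffices to prove
\[
R_p^\fin\ge cm\sqrt{(q\wedge k)/k}.
\]
The same proposition gives this when $q\wedge k$ is bounded. By monotonicity in $q$, we may therefore assume $2\le q\le\eta k$ for a small absolute constant $\eta$. If $m>n$, then $\beta\ge1/2$ and Theorem~\ref{thm:lower} applies. It remains to show $R_p^\fin\ge c\sqrt{qm}$ when $m\le n$.

Let $\mu_t$ be the law of the histogram of $t$ i.i.d.\ uniform letters. This is the law of $q$ independent Poisson$(t/q)$ variables conditioned to have sum $t$. A Poisson$(\lambda)$ law has no atom larger than $\lambda^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt t)$. So
\begin{equation}\label{eq:atom}
\max_h\mu_t(h)\le e\sqrt t\,(q/t)^{q/2}\le\bigl(4\sqrt{q/t}\bigr)^{q-1}.
\end{equation}
Also, for $r\ge q$, the number of histograms of size $N$ in any $\ell_1$ ball of radius $r$ is at most
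\begin{equation}\label{eq:ball}
(4r)^{q-1}/(q-1)!\le(8er/q)^{q-1}.
\end{equation}
Indeed, after the last coordinate is dropped, the unit cubes around these points are disjoint and lie in an $\ell_1$ ball of radius $2r$.

We apply Proposition~\ref{prop:code} with $\mu=\mu_N$ and with $P_w$ uniform on the words with histogram $w$. Each $P_w$ is exchangeable, and $Q$ is uniform on $[q]^N$. By Bayes' rule,
\[
\frac{P_w(X_{1:n})}{Q(X_{1:n})}=\frac{\mu_m\bigl(w-\hist(X_{1:n})\bigr)}{\mu_N(w)}.
\]
With probability at least $3/4$, the histogram $w$ lies within $\ell_1$ distance $4\sqrt{qN}$ of its mean. By \eqref{eq:ball}, that ball contains at most $B=(32e\sqrt{N/q})^{q-1}$ histograms. So $\mu_N(w)\ge1/(4B)$ with probability at least $1/2$. On this event, \eqref{eq:atom} bounds the likelihood ratio by an integer $K\le(C\sqrt{N/m})^{q-1}$.

Take
\[
f_w(X)=\tfrac12\bigl(r-\|\hist(X)-w\|_1\bigr).
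\]
This symmetric score equals $r/2$ under $P_w$, so (i) holds with $\gamma=1/2$ and $s=r/4$. For $r\ge q$, \eqref{eq:atom} and \eqref{eq:ball} bound the left side of (ii) by
\[
K\,(8er/q)^{q-1}\bigl(4\sqrt{q/N}\bigr)^{q-1}\le\bigl(C_2r/\sqrt{qm}\bigr)^{q-1},
\]
where $C_2\ge1$ is absolute. Choose $r=\sqrt{qm}/(24C_2)$ and $\eta=(24C_2)^{-2}$. Then $r\ge q$ and (ii) holds. Every predictor therefore errs by at least $r/4$ with probability at least $1/32$ under some $P_w$.
\end{proof}

\begin{corollary}[The value of infinite extendibility]\label{cor:gap}
If $2\le q\le n$ and $q\le m\le Nq^{-3/4}$, then $(R_2^\infty)^2\asymp m$ and $(R_2^\fin)^2\asymp qm$. In particular, for large $N$ and $q=m=\lfloor N^{4/7}\rfloor$, the two mean squared errors differ by a factor of order $N^{4/7}$.
\end{corollary}

\begin{proof}
Here $u\le q^{-3/4}\le2^{-3/4}$, so $v\asymp m$ and $qu\beta\le1$. Apply Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:finite}.
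\end{proof}

\section{Nonlinear benchmark scores}

In a benchmark, $X_i$ is the record of item $i$ that the score uses. One model's correctness gives $q=2$. The answer key and one model's choice on a four-option question give $q=16$. The correctness pattern of six models gives $q=64$. For any class $\mathcal H$ of functions from $[q]$ to $[0,1]$, the quantity $\sup_{h\in\mathcal H}\sum_ih(X_i)$ is a score. With a suitable record, this covers the best model and the best voting rule in a class. A subset chosen independently of the data may replace the first $n$ items, after the coordinates are relabelled.

Under infinite exchangeability, Proposition~\ref{prop:plugin} gives every normalized score $f/N$ the $1-\alpha$ half-width
\[
\sqrt{\frac{N-n}{2nN}\log\frac2\alpha}+\frac{N-n}{2N}\sqrt{\frac qn}.
\]
The first term is exactly the half-width for accuracy in \cite{LFP}. In their MMLU setting, with $N=14{,}042$, $n=5{,}000$ and $\alpha=0.05$, it equals $1.54$ percentage points. The total is at most $2.19$, $3.37$ and $5.19$ points for $q=2$, $16$ and $64$. By \eqref{eq:rare}, when $q\le n$ is large and $u\ge q^{-1/2}$, no predictor improves the order of the second term for all scores once $\alpha$ is below an absolute constant.

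\section{Conclusion}

Every bounded-difference score on a finite alphabet admits a mixture-free subsample-vs-full guarantee, and \eqref{eq:main-inf} and \eqref{eq:main-fin} give the best order that holds for all scores. For means, it matters little whether a benchmark is viewed as a fixed population or as part of an infinite exchangeable sequence. For nonlinear scores, this choice can change the mean squared error by a power of $N$.

Some questions remain. The predictor in Theorem~\ref{thm:upper} comes from a minimax argument, and we have no efficient algorithm for it. The constants in the lower bounds are too small for numerical use. Under infinite exchangeability we have not determined the rate when both $q>n$ and $m<\sqrt n$. Nor have we determined the $L^p$ risks with $p<2$, or the best half-width at a fixed confidence level, when $q^{-3/4}\ll u\ll q^{-1/2}$.

\end{document}
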